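\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\F}{\mathbb{F}_p}
\newcommand{\ir}{\operatorname{IR}}
\newcommand{\near}{\operatorname{Near}}

\title{Exact Equality in Network Formation Games\\ with Polylogarithmic Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Nash equilibrium is \emph{egalitarian} if all agents incur exactly the same cost. Johnson and D'Souza showed that in the bounded budget network formation game, an equilibrium that is both egalitarian and efficient needs a common budget $k=\Omega(\sqrt n)$. We prove that equality alone needs exponentially less. For infinitely many $n$ there is an egalitarian strict Nash equilibrium with $k=O((\log n/\log\log n)^5)$. In it, all agents build the same number of edges and have the same number of agents at every distance. The same profile is an egalitarian strict equilibrium of the game of Fabrikant \emph{et al.} at every edge price in $[n/(10k),\,n/(3k)]$. More generally, such profiles exist on $\Theta(k^D)$ agents for every odd $D\ge9$ and every multiple $k$ of a fixed prime that is at least a constant times $D^5$. As $k$ grows, their social cost in the budget game is $(1+o(1))D/2$ times the optimum.
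\end{abstract}

\section{Introduction}
\label{sec:intro}

When selfish agents build a network, some usually end up better placed than others. Johnson and D'Souza \cite{JD} measured this by the ratio between the highest and the lowest cost in an equilibrium. They studied the {\sc Undirected Connections} (UC) game of Fabrikant \emph{et al.} \cite{Fab}, where each edge has a price $\alpha$, and the {\sc Undirected Bounded Budget Connections} (UBBC) game of Ehsani \emph{et al.} \cite{Ehsani}, where each agent may build $k$ edges. One of their conclusions links inequality to scarcity. With $n$ agents and a budget below order $\sqrt n$, no efficient equilibrium of the UBBC game gives all agents the same cost.

That argument counts the nodes of a regular graph of diameter two, so it says nothing about equilibria that are not efficient. It leaves open whether scarcity forces inequality, or only forces a choice between equality and efficiency. The difficulty is that the two requirements pull against each other. In a sparse equilibrium, every edge must be worth more to its builder than an edge to any other agent, and the easy way to arrange this is to point the edges at a hub. Exact equality, on the other hand, is a system of $n-1$ equations between sums of distances, and a single stray short cycle can violate it.

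Our main result, presented in Section~\ref{sec:main}, is that the two requirements can be met together far below the $\sqrt n$ barrier. There are a prime $p$ and a constant $C$ with the following property. For every odd $D\ge 9$ and every multiple $k$ of $p$ with $k\ge CD^5$, there is an egalitarian strict equilibrium on $\Theta(k^D)$ agents. Taking $D$ as large as allowed, a budget of $k$ supports an exactly equal society of $\exp(\Omega(k^{1/5}\log k))$ agents, where the diameter-two argument stops at $4k^2+1$. The agents agree in their spending, in their degree, and in the number of agents at each distance. They would therefore remain equal under any other way of charging for distance.

In Section~\ref{sec:ee} we turn to what this equality costs. In the UBBC game our equilibria cost about $D/2$ times the optimum. This is a constant when the budget is a fixed power of $n$, and it is $\Theta(\log n/\log\log n)$ at our smallest budgets. As $D$ grows, no network with the same maximum degree is asymptotically cheaper.

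Section~\ref{sec:con} lists what remains open, including the case of constant budgets. Routine verifications are collected in Appendix~\ref{app}.

\section{Preliminaries}
\label{sec:prelim}

This section defines the two games (Section~\ref{sec:games}) and reviews what is known about equality in them (Section~\ref{sec:equality}).

\subsection{Network Formation Games}
\label{sec:games}

Each of $n$ agents $u$ chooses a set $s_u$ of other agents and builds an edge to each of them. The profile $s$ induces an undirected graph $G_s$, with distance function $\ell$. The \emph{usage cost} of $u$ is $d_u(s)=\sum_y \ell(u,y)$. In the uniform UBBC game, $|s_u|\le k$ and the cost is $c_u(s)=d_u(s)$. In the UC game, $s_u$ is unrestricted and $c_u(s)=\alpha|s_u|+d_u(s)$.

A profile is a \emph{strict Nash equilibrium} if every change of $s_u$, involving any number of edges, raises the cost of $u$. It is \emph{efficient} if it minimizes the social cost $\sum_u c_u(s)$. We write $B_j(u)$ for the set of nodes within distance $j$ of $u$.

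\subsection{Egalitarian Equilibria}
\label{sec:equality}

The \emph{inequality ratio} of a profile is $\ir(s)=\max_u c_u(s)/\min_u c_u(s)$, and $s$ is \emph{egalitarian} if $\ir(s)=1$. Our starting point is the following.

\begin{proposition}[\cite{JD}]
\label{prop:jd}
In the uniform UBBC game with $1\le k<(n-1)/2$, the optimal social cost is $2n(n-1)-2nk$. An efficient egalitarian profile induces a $2k$-regular graph of diameter two, and hence $n\le 4k^2+1$.
\end{proposition}

(The threshold is printed in \cite{JD} as $k\ge2\sqrt{n-1}$. The counting argument there gives $k\ge\frac12\sqrt{n-1}$, which is the form above.) For the UC game with constant $\alpha$, the same paper gives equilibria whose ratio tends to $1$. For the directed budget game, Laoutaris \emph{et al.} \cite{Lao} show that equilibria are approximately fair, and that the natural symmetric profiles, in which all agents imitate one pattern of links, are unstable.

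The closest construction to ours is due to Alimi, Bil\`o, Gawendowicz and Lenzner \cite{ABGL}. They obtain strict equilibria of unbounded diameter in both games, using the flag graphs of \cite{CK,ILMP}. Their budgets may differ by one and are larger than any power of $\log n$, and equality of costs is not among their results. Our stability proof follows their outline: each edge has private targets, each agent builds half of its edges, and a new edge is charged separately for the targets it restores and the distances it shortens. Their criterion does not apply here, because it needs a graph close to the Moore bound.

Our network combines the shift registers of de Bruijn \cite{dB}, words of distinct letters as in the cycle prefix digraphs \cite{FMC}, and a voltage assignment \cite{GT}. Graphs in which $|B_j(u)|$ is independent of $u$ for every $j$ are called \emph{distance degree regular} \cite{BQK}.

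\section{Equality with Small Budgets}
\label{sec:main}

\begin{theorem}
\label{thm:main}
There are a prime $p$ and a constant $C$ such that the following holds. Let $D\ge9$ be odd, let $k\ge CD^5$ be a multiple of $p$, and put
\[
q=k/p+2,\qquad n=2p^D\,q(q-1)\cdots(q-D+1).
\]
Then $k^D\le n\le 3k^D$, and there is a profile $s$ on $n$ agents with these properties:
\begin{enumerate}
\item Every agent builds exactly $k$ edges and has degree $2k$, and $G_s$ is distance degree regular. In particular, $\ir(s)=1$ in both games.
\item $s$ is a strict Nash equilibrium of the uniform UBBC game with budget $k$.
\item $s$ is a strict Nash equilibrium of the UC game whenever $n/(10k)\le\alpha\le n/(3k)$.
\item The common usage cost is $(D+O(D^2/k))\,n$.
\end{enumerate}
\end{theorem}

We build the network in Section~\ref{sec:network} and bound its distances in Section~\ref{sec:dist}. Equality is proved in Lemma~\ref{lem:equal} (Section~\ref{sec:equal}), and stability follows from Lemma~\ref{lem:dev} (Section~\ref{sec:stable}).

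Informally, an agent is a word of $D$ distinct letters together with a checksum. A typical edge drops a letter at one end of the word and writes a letter at the other. After $D$ such steps the whole word has been replaced, and a typical agent is reached in exactly one way, so each edge is needed. The checksum depends pseudorandomly on the letters, so that no other agent can stand in for a neighbor. It also hides the symmetry of the words, and the main work in proving equality is to show that its effects cancel exactly. Finally, a word cannot write a letter that it already holds. This leaves some agents poorly served, and a few extra edges that permute the word repair the gap.

\subsection{The Network}
\label{sec:network}

Throughout, $m=D-1$, which is even and at least $8$. We first fix a large prime $p\ge10^4$, and then take $C$ large in terms of $p$. Let $A$ be an alphabet of $q$ letters, and put
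\[
\Phi=\{1,\dots,\lfloor (p-1)/4\rfloor\}\subset\F,\qquad \lambda=1.001/p .
\]
A sum of two or of four elements of $\Phi$ is never zero. \emph{Colors} and \emph{types} are elements of $\mathbb Z_2$. The construction has three ingredients, whose proofs are in Appendix~\ref{app}.

\begin{lemma}
\label{lem:R}
There is a set $R\subset\F\setminus\{0\}$, containing exactly one of $x$ and $-x$ for each $x\ne0$, such that every map $x\mapsto(ax+b)/(a'x+b')$ with $ab'\ne a'b$ sends at most $0.51|\Phi|$ elements of $\Phi$ into $R\cup\{0\}$.
\end{lemma}

\begin{lemma}
\label{lem:psi}
There are maps $\varphi:A\to\Phi$ and $\psi_0,\psi_1:A^2\to\F$, with $\psi_\gamma(a,b)=-\psi_\gamma(b,a)$, such that the following holds. Let $\gamma$ be a color, let $S\subseteq A$ have at most $p$ elements, and let $b\in A$. If $z$ is uniform on a set of at least $q-5m$ letters, then
\[
\bigl(\varphi(z),\ (\psi_\gamma(a,z))_{a\in S},\ \psi_{\gamma+1}(b,z)\bigr)
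\]
takes each value in $\Phi\times\F^{S}\times\F$ with probability within a factor $1\pm10^{-4}$ of uniform.
\end{lemma}

Consequently, given all its other coordinates, any one $\psi$-coordinate of this vector takes a prescribed value with probability at most $\lambda$.

An \emph{end interval} is a nonempty proper prefix or suffix of $\{0,\dots,m\}$. Let $\Pi$ consist of the following $m-2$ permutations of $\{0,\dots,m\}$:
\begin{itemize}
\item $(0\ a)(1\ m)$, for $3\le a\le m-3$;
\item the cycle $0\mapsto2\mapsto m\mapsto1\mapsto0$ and its inverse;
\item the involution $\pi$ that exchanges $0\leftrightarrow m-1$, $1\leftrightarrow m-3$, $2\leftrightarrow m$, $3\leftrightarrow m-2$, and $i\leftrightarrow m-i$ for $4\le i\le m-4$.
\end{itemize}

\begin{lemma}
\label{lem:perm}
$\Pi$ is closed under inverses, and $\sigma\mapsto\sigma^{-1}(0)$ is a bijection from $\Pi$ onto $\{1,\dots,m-1\}\setminus\{m-2\}$. The permutation $\pi$ exchanges the prefix and the suffix of each size from $4$ to $m-3$. Apart from these, no member of $\Pi$ maps an end interval onto an end interval.
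\end{lemma}

\paragraph{Agents.}
A \emph{word} is a sequence $z_0,\dots,z_m$ of distinct letters, in which each $z_i$ carries a \emph{mark} $x_i\in\F$. Marks are taken up to adding a common constant, so they amount to the differences $\delta_i=x_i-x_{i-1}$. An agent consists of a type $\varepsilon$, a word, and a \emph{checksum} $c\in\F$. There are $n$ agents. The \emph{$0$-reading} of an agent is its word. The \emph{$1$-reading} is the reversed word, with every letter keeping its mark.

\paragraph{Edges.}
Let $u$ have type $\varepsilon$, checksum $c$, and $\gamma$-reading $z_0,\dots,z_m$ with marks $x_0,\dots,x_m$. Its neighbors $v$ of color $\gamma$ have type $\varepsilon+\gamma$ and are of two kinds.
\begin{itemize}
\item \emph{Shifts.} Choose a letter $t\notin\{z_1,\dots,z_m\}$ and a mark $x$ for it. The $(\gamma+1)$-reading of $v$ is $z_1,\dots,z_m,t$, and its checksum is
\begin{equation}
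\label{eq:step}
c+(-1)^\gamma\bigl((x_1-x_0)\varphi(t)+(x-x_m)\varphi(z_0)\bigr)+\psi_\gamma(z_0,t).
\end{equation}
The \emph{label} of this step is $(x_1-x_0)+(x-x_m)$.
\item \emph{Shuffles.} Choose $\sigma\in\Pi$ and $c'\in\F$. The $\gamma$-reading of $v$ is obtained by moving each $z_i$, with its mark, to position $\sigma(i)$. The checksum of $v$ is $c'$, and the label is $c'-c$.
\end{itemize}
The reverse of a step is a step of the same kind and color, with the opposite label. For a shift, one writes $z_0$ back with its mark, which negates the increment in \eqref{eq:step}. We thus have an undirected graph $G$.

Group the edges of color $\gamma$ at $u$ into \emph{bundles} by the last letter $t$ of the $(\gamma+1)$-reading of $v$. For a shuffle this letter is $z_{\sigma^{-1}(0)}$. By Lemma~\ref{lem:perm} there is one bundle for each $t\notin\{z_{m-2},z_m\}$. A bundle has $p$ edges, one with each label, and their endpoints are distinct and have the same sequence of letters. There are no loops, since both kinds of step of color $0$ change the word, and color $1$ changes the type. So $G$ is simple and regular of degree $2p(q-2)=2k$.

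\paragraph{The profile.}
An edge with a nonzero label is built by the endpoint from which its label lies in $R$. The edges with label zero form a regular graph of even degree $2(q-2)$, and we assign them along an Eulerian orientation. Every agent then builds exactly $k$ edges, and at most $(p+1)/2$ in each bundle. This is the profile $s$.

\subsection{Distances}
\label{sec:dist}

A walk is \emph{straight} if it consists of shifts of alternating colors. Let $w$ have type $\varepsilon_w$, checksum $c_w$, and $\gamma$-reading $w_0,\dots,w_m$ with differences $\delta_i$. The \emph{cone} $K(w,\gamma)$ is the set of endpoints of straight walks of length $m$ from $w$ that begin with color $\gamma$ and write only letters that do not occur in $w$. These agents have type $\varepsilon_w+m/2$. Their $\gamma$-readings are $w_m,z'_1,\dots,z'_m$, with arbitrary differences $\delta'_i$, and their checksums are
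\begin{equation}
\label{eq:cone}
c_w+\sum_{i=1}^m\Bigl[(-1)^{\gamma+i-1}\bigl(\delta_i\varphi(z'_i)+\delta'_i\varphi(w_{i-1})\bigr)+\psi_{\gamma+i-1}(w_{i-1},z'_i)\Bigr].
\end{equation}
Every cone has size $\beta=p^m(q-m-1)\cdots(q-2m)$. Let $\near(w)$ be the set of agents that share at least two letters with $w$. The following estimates are checked in Appendix~\ref{app}.

\begin{fact}
\label{fact:count}
We have $k^D\le n\le3k^D$ and $2k\beta\le n\le2.01k\beta$. Moreover $(m+1)|\near(w)|\le\beta/1000$ and $m(m+1)\le(q-m-1)/1000$.
\end{fact}

A step brings in at most one letter, and a shift drops the letter just written if it repeats the previous color. So a walk that starts at $w$ and gains a letter from outside $w$ at every step is straight. It follows that
\begin{equation}
\label{eq:balls}
B_{m-1}(w)\subseteq\near(w),\qquad B_m(w)\subseteq K(w,0)\cup K(w,1)\cup\near(w).
\end{equation}

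Now consider a straight walk of length $m+1$ from $u$, beginning with color $\gamma$. The difference $\xi$ written at its first step is erased at its last step, and both steps have color $\gamma$. By \eqref{eq:step}, $\xi$ affects the endpoint only by adding
\begin{equation}
\label{eq:hidden}
(-1)^\gamma\,\xi\,\bigl(\varphi(z_0)+\varphi(z'_m)\bigr)
\end{equation}
to the checksum, where $z_0$ is the first letter dropped and $z'_m$ is the last letter written. The coefficient of $\xi$ is nonzero, so exactly one $\xi$ gives each checksum.

Having fixed $u$, we call a letter \emph{old} if it occurs in $u$ and \emph{new} otherwise.

\begin{lemma}
\label{lem:dist}
If $y$ has no old letter, or has just one and it lies at an end of the word, then $\ell(u,y)\le m+1$. If $y$ has just one old letter, then $\ell(u,y)\le m+2$. Always $\ell(u,y)\le2m+2$.
\end{lemma}

\begin{proof}
Let $u$ have type $\varepsilon$, and choose $\gamma$ so that $y$ has type $\varepsilon+\gamma+m/2$. This is the type reached by $m+1$ steps of alternating colors beginning with $\gamma$. Let $z_0,\dots,z_m$ be the $\gamma$-reading of $u$, and $z'_0,\dots,z'_m$ the $(\gamma+1)$-reading of $y$.

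Suppose first that $z'_0,\dots,z'_{m-1}$ are new, or that $z'_0=z_0$ and the rest are new. A straight walk can then write $z'_0,\dots,z'_m$, and by \eqref{eq:hidden} it can attain any checksum.

Suppose next that $z'_0=z_a$ with $a\ge1$, and the rest are new. If $a\notin\{m-2,m\}$, take a shuffle in the bundle of $z_a$ and then $m$ shifts. Otherwise take $m-r$ shifts, a shuffle by $\pi$, and $r$ shifts, with alternating colors. Just before the shuffle, the old letters $z_{m-r},\dots,z_m$ form a prefix. By Lemma~\ref{lem:perm}, for $3\le r\le m-4$ they again form a prefix in the reading used by the next step. The last of them is
\begin{equation}
\label{eq:survivor}
z_{m-2}\ \text{ if } r=3,\qquad z_m\ \text{ if } 4\le r\le m-4,
\end{equation}
and this letter is first at the end of the walk. So we take $r=3$ or $r=4$. The new letters and their marks are ours to choose, and the shuffle allows any checksum. This proves the first claim.

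If the only old letter of $y$ is not at an end, then in one of the two readings its position is not $m-2$. A shuffle of that color moves it to an end, which gives the second claim. For the third, pass through an agent that shares no letter with $u$ or $y$.
\end{proof}

\subsection{Equality}
\label{sec:equal}

\begin{lemma}
\label{lem:equal}
For every $j$, the size of $B_j(u)$ does not depend on $u$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dist} we may assume $j\le2m+2$. Let $\bar G$ be the graph obtained by forgetting checksums, and let $\bar u$ be the image of $u$. We may permute the alphabet, add to each mark a function of its letter, and exchange the two types. These operations generate a group $\Gamma$ that acts transitively on $\bar G$ and preserves the kind and color of every step. For a node $y$ of $\bar G$, let $Z(y)\subseteq\F$ be the set of checksums with which $y$ lies in $B_j(u)$. We will express $|B_j(u)|=\sum_y|Z(y)|$ through quantities that $\Gamma$ preserves.

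\medskip\noindent\emph{The tape.}
Picture a walk of shifts from $\bar u$ as a window moving along a tape. In position $h$, the window covers cells $h,\dots,h+m$ and shows the $(h\bmod 2)$-reading of the current node. It starts in position $0$. Write $z_i$ for the letter in cell $i$, and $\delta_i$ for the difference between the marks in cells $i$ and $i-1$. A move between positions $i-1$ and $i$ is a \emph{crossing} of $i$, and has color $i-1$. Crossing $i$ to the right erases $z_{i-1},\delta_i$, writes $z_{i+m},\delta_{i+m}$, and adds
\begin{equation}
\label{eq:cross}
(-1)^{i-1}\bigl(\delta_i\varphi(z_{i+m})+\delta_{i+m}\varphi(z_{i-1})\bigr)+\psi_{i-1}(z_{i-1},z_{i+m})
\end{equation}
to the checksum. Crossing to the left writes and erases the other way round, and subtracts \eqref{eq:cross}.

Call a walk in $\bar G$ \emph{quiet} if it has no shuffle, any two of its positions differ by at most $m$, and for each $i$ all crossings of $i$ involve the same pair $(z_{i-1},z_{i+m})$.

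\medskip\noindent\emph{Walks that are not quiet.}
We claim that if such a walk of length at most $j$ joins $\bar u$ to $y$, then $Z(y)=\F$. This is clear if it contains a shuffle.

If it visits positions $i-1$ and $i+m$, then at some point it crosses $i$ and $i+m$ in the same direction, and crosses neither in between. The value of $\delta_{i+m}$ during that time can be changed freely. As in \eqref{eq:hidden}, this produces every checksum.

In the remaining case, two consecutive crossings of some $i$ involve different pairs. By symmetry, say the first is to the right. The letter $z$ that it writes in cell $i+m$ stays in the window until the second crossing erases it. So the two crossings erase a letter $a$ from cell $i-1$ and write a different letter $a'$ there. The checksum depends on $z$ only through $\psi_{i-1}(a,z)-\psi_{i-1}(a',z)$ plus a multiple of $\varphi(z)$. We may replace $z$ by any letter that the walk does not use, and it uses at most $3m+3$. By Lemma~\ref{lem:psi}, every checksum occurs.

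\medskip\noindent\emph{Quiet walks.}
Let a quiet walk $W$ end at $y$ in position $h$, so that $|h|\le m$. Each $z_i$ and each $\delta_i$ is written and erased by crossings of only one index. In particular, each cell holds only one letter during the walk. Let $\delta^u_i$ and $\delta^y_i$ be the values in the first and last windows, or zero where absent. The crossings of $i$ telescope to
\begin{equation}
\label{eq:net}
(-1)^{i-1}\bigl[(\delta^u_i-\delta^y_i)\varphi(z_{i+m})+(\delta^y_{i+m}-\delta^u_{i+m})\varphi(z_{i-1})\bigr]+\nu_i\psi_{i-1}(z_{i-1},z_{i+m}),
\end{equation}
where $\nu_i$ is the net number of crossings to the right.

The terms with $\nu_i\neq0$ involve only letters of $u$ and $y$. Together with the checksum of $u$, they sum to a value $\kappa_h(y)$ that depends only on $u$, $y$ and $h$.

A crossed index with $\nu_i=0$ contributes $\pm\Delta_i\varphi(z)$. Here $z$ lies in a cell outside both windows, and $\Delta_i$ is the change, from $u$ to $y$, of the difference between two letters that are adjacent in both. These letters $z$ can be replaced by distinct unused letters with any values of $\varphi$. So the quiet walks to $y$ with the same sequence of positions as $W$ yield exactly the checksums
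\[
\kappa_h(y)+\Sigma(W),\qquad\text{where }\ \Sigma(W)=\sum_{i\text{ crossed},\ \nu_i=0}\pm\Delta_i\Phi .
\]
The group $\Gamma$ preserves each $\Delta_i$, so it preserves $\Sigma(W)$. Let $\Sigma_h(y)$ be the union of $\Sigma(W)$ over the quiet walks of length at most $j$ that end at $y$ in position $h$. If all walks of length at most $j$ from $\bar u$ to $y$ are quiet, then
\[
Z(y)=\bigcup_h\bigl(\kappa_h(y)+\Sigma_h(y)\bigr).
\]

\medskip\noindent\emph{Two final positions.}
Suppose quiet walks reach $y$ in positions $h>h'$. Let $z_0,\dots,z_m$ be the word of $u$. If $h\ge0$, the $h$-reading of $y$ begins with $z_h,\dots,z_m$. If $h\le0$, it ends with $z_0,\dots,z_{m+h}$. The same holds for $h'$.

Assume $h'\ge0$. If $h\equiv h'\pmod2$, comparing first letters gives $h=h'$. If not, locating $z_m$ in the two readings gives $h+h'=m$, although $m$ is even. So $h'<0$, and symmetrically $h>0$. In particular there are at most two final positions.

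If $h\not\equiv h'$, then $z_h=z_{m+h'}$, so $h-h'=m$, which is again impossible. Hence one reading of $y$ has $z_h,\dots,z_m$ in places $0,\dots,m-h$, and $z_0,\dots,z_{m+h'}$ in places $-h',\dots,m$. These blocks cannot overlap, since place $-h'$ would hold both $z_0$ and $z_{h-h'}$. So $h-h'\ge m+1$, and by parity $h-h'\ge m+2$. The place $i=m-h+1$ therefore lies strictly between the blocks.

The letter $g$ in place $i$ is new. Indeed, two cells used by a quiet walk appear in a common window if they are at most $m$ apart, and then hold different letters. So $g=z_a$ would give both $h+i-a\ge m+1$ and $a-(h'+i)\ge m+1$, contradicting $h-h'\le2m$.

For $x\in\F$, let $y_x$ be $y$ with $x$ added to the mark of $g$. This operation belongs to $\Gamma$ and fixes $\bar u$. So the sets $\Sigma_h$ and $\Sigma_{h'}$, and the existence of a walk of length at most $j$ that is not quiet, are the same for all $y_x$. The operation changes two consecutive differences by $x$ and $-x$, and these have opposite signs in \eqref{eq:net}. Hence $\kappa_h$ changes by $(-1)^{h+i-1}x$ times a sum of two elements of $\Phi$. Likewise $\kappa_{h'}$ changes by $-(-1)^{h'+i-1}x$ times such a sum. A sum of four elements of $\Phi$ is nonzero, so $\kappa_h(y_x)-\kappa_{h'}(y_x)$ runs through $\F$ as $x$ does.

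\medskip\noindent\emph{The count.}
Considering walks of length at most $j$ from $\bar u$ to $y$, define
\[
\omega(\bar u,y)=
\begin{cases}
0&\text{if there are none,}\\
p&\text{if one of them is not quiet,}\\
|\Sigma_h(y)|&\text{if all are quiet and end in position }h,\\
\frac1p\sum_{x\in\F}\bigl|\Sigma_h(y)\cup(x+\Sigma_{h'}(y))\bigr|&\text{if all are quiet, with final positions }h>h'.
\end{cases}
\]
In the first three cases $\omega(\bar u,y)=|Z(y)|$. In the last case the two agree after summing over the $p$ nodes $y_x$. Thus $|B_j(u)|=\sum_y\omega(\bar u,y)$. The function $\omega$ is invariant under $\Gamma$, and $\Gamma$ is transitive.
\end{proof}

\subsection{Equilibrium}
\label{sec:stable}

Fix an agent $u$ of type $\varepsilon$. For an edge $e=\{u,v\}$ of color $\gamma$, let $P_e$ be the set of agents in $K(v,\gamma+1)$ whose letters $z'_1,\dots,z'_m$, in the $(\gamma+1)$-reading, are all new. These agents have type $\varepsilon+\gamma+m/2$, and their first letter $z'_0$ is the letter of the bundle of $e$. By Fact~\ref{fact:count},
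\[
0.999\beta\le|P_e|\le\beta .
\]
The sets $P_e$ are disjoint. The type determines the color, the first letter determines the bundle, and the checksum determines the edge within the bundle. For shifts the last point is \eqref{eq:hidden}, and for shuffles it is immediate.

The next lemma says that $u$ needs $e$ to reach $P_e$ quickly.

\begin{lemma}
\label{lem:private}
Let $y\in P_e$. Every walk of length at most $m+1$ from $u$ to $y$ begins with $e$, unless $e$ has color $0$ and $y\in K(u,1)$.
\end{lemma}

\begin{proof}
Say that a step \emph{gains} if it increases the number of new letters. If the walk is one step followed by a straight continuation of $m$ gaining steps, with all colors alternating, then $y\in P_{e'}$ for its first edge $e'$, and so $e'=e$. This covers the case that $z'_0$ is new, since then all $m+1$ steps gain.

So let $z'_0$ be old, and let $g$ be the color of the first step. If the walk has length $m$, it is straight, and $y\in K(u,g)$. Then $y$ has type $\varepsilon+m/2$, so $\gamma=0$. Its old letter is first in the $g$-reading, so $g=1$. This is the stated exception.

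Otherwise the walk consists of $i$ gaining steps, one \emph{idle} step that preserves the number of new letters, and $r=m-i$ gaining steps. Both gaining parts are straight. Let the idle step have color $g+i+\eta$, where $\eta=0$ if $i=0$. If $r\ge1$, let the next step have color $g+i+\eta+1+\eta'$. Counting steps of color $1$ shows that $y$ has type $\varepsilon+m/2+g+\eta+r(\eta+\eta')$. If $r\ge1$, its old letter must be first in the reading $g+1+\eta+\eta'$, since the last letter of that reading is new. Comparing with the description of $P_e$ gives
\begin{equation}
\label{eq:parity}
\eta'\equiv r(\eta+\eta')\pmod 2\qquad(r\ge1).
\end{equation}

If $i=0$, then $r$ is even, so $\eta'=0$ and we are in the case already covered. Let $i\ge1$. Before the idle step, the $r+1$ old letters form an end interval. They must also do so after it, because the next $r$ steps drop old letters and leave the last one at an end. We show that this is impossible.
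\begin{itemize}
\item \emph{The idle step is a shuffle.} By Lemma~\ref{lem:perm} it uses $\pi$, with $3\le r\le m-4$, and $\eta'=\eta$. Then \eqref{eq:parity} gives $\eta=\eta'=0$, so $\gamma=g$. By \eqref{eq:survivor}, $z'_0$ is one of the two letters that have no bundle of this color.
\item \emph{It is a shift with $\eta=0$.} It drops an old letter, and writes an old letter beyond the $i$ new ones. The old letters form an end interval only if $r=0$. Then $\gamma=g$, and the old letter is last in the $(\gamma+1)$-reading instead of first.
\item \emph{It is a shift with $\eta=1$.} It drops a new letter, and writes a new letter at the other end. The old letters form an end interval only if $i=1$, and then $\eta'=0$. As $r=m-1$ is odd, this contradicts \eqref{eq:parity}.\qedhere
\end{itemize}
\end{proof}

A new edge to $w$ can restore these targets through the two cones of $w$. For $e$ of color $\gamma$, the cones can meet $P_e$ only if $w$ has type $\varepsilon+\gamma$. We treat the cone $K(w,\gamma+1)$ first.

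\begin{lemma}
\label{lem:overlap}
Let $w$ have type $\varepsilon+\gamma$.
\begin{enumerate}
\item If $e=\{u,v\}$ has color $\gamma$, and $w$ and $v$ have different sequences of letters, then $|K(w,\gamma+1)\cap P_e|\le\lambda|P_e|$.
\item If $w$ is not a neighbor of $u$, then $K(w,\gamma+1)$ contains at most $0.52\beta$ agents from the sets $P_e$ of the edges of color $\gamma$ that $u$ builds.
\end{enumerate}
\end{lemma}

\begin{proof}
Use $(\gamma+1)$-readings throughout. For the first part, we may assume $w_m=v_m$, as otherwise the sets are disjoint. So $w_{i-1}\ne v_{i-1}$ for some $1\le i\le m$. Choose $y\in P_e$ uniformly, and condition on its differences and on all its letters except $z'_i$. By \eqref{eq:cone}, membership in the cone of $w$ prescribes $\psi_{\gamma+i}(w_{i-1},z'_i)$ in terms of $\psi_{\gamma+i}(v_{i-1},z'_i)$ and $\varphi(z'_i)$. This has probability at most $\lambda$.

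For the second part, only the bundle of the letter $w_m$ matters. If its endpoints and $w$ have different sequences of letters, the first part gives the bound $\lambda\beta(p+1)/2\le0.52\beta$.

Suppose the sequences agree. Then the $\psi$-terms and $\delta'$-terms in \eqref{eq:cone} are the same for $w$ as for those endpoints. By \eqref{eq:cone} and \eqref{eq:hidden}, if $y\in K(w,\gamma+1)\cap P_e$, then the label of $e$ equals
\[
\frac{a_0+\sum_{i=1}^m a_i\varphi(z'_i)}{Q}.
\]
Here the constants $a_i$ do not depend on $y$ or $e$. For a bundle of shuffles $Q=1$. For a bundle of shifts $Q=\varphi(z_0)+\varphi(z'_m)$, where $z_0$ is the letter that $u$ drops.

Regard this as a rational function of variables $\varphi(z'_1),\dots,\varphi(z'_m)$. If it were constant, $w$ would have the same differences and checksum as the neighbor with that label. So it is not constant. If $a_i\ne0$ for some $i<m$, it is a nonconstant affine function of $\varphi(z'_i)$ once the other variables are fixed. Otherwise it is a nonconstant fractional linear function of $\varphi(z'_m)$. The edges built by $u$ have labels in $R\cup\{0\}$. By Lemmas~\ref{lem:R} and~\ref{lem:psi}, a uniform $y\in K(w,\gamma+1)$ gives such a label with probability at most $0.52$.
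\end{proof}

The other cone of $w$ can restore about as many targets again. Adding the two bounds would therefore leave no margin. The margin comes from the fact that the two families of cones overlap.

\begin{lemma}
\label{lem:dev}
Suppose $u$ drops $j$ of the edges it builds, and builds edges to $j'$ other agents that were not its neighbors. Then the distances from $u$ that increase do so by a total of at least $(0.74j-0.53j')\beta$. Those that decrease do so by a total of at most $0.01j'\beta$.
\end{lemma}

\begin{proof}
Let $W$ be the set of the $j'$ new neighbors. After its first edge, a shortest path from $u$ in the new network uses only edges of $G$.

\medskip\noindent\emph{Decreases.}
The savings through $w\in W$ total at most $\sum_y(\ell(u,y)-1-\ell(w,y))^+$, where $x^+=\max\{x,0\}$. This is at most
\[
\sum_y(m-\ell(w,y))^+\;+\;\sum_y(\ell(u,y)-m-2)^+\;+\;\bigl|\{y\in B_m(w):\ell(u,y)\ge m+2\}\bigr|.
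\]
By \eqref{eq:balls} the first sum is at most $m|\near(w)|$. By Lemma~\ref{lem:dist} the second is at most $m|\near(u)|$. An agent counted by the last term lies in $\near(w)$ or in a cone of $w$. In the latter case, by Lemma~\ref{lem:dist}, one of its $m$ written letters is old. This holds for at most a fraction $m(m+1)/(q-m-1)$ of the cone. By Fact~\ref{fact:count} the total is below $0.01\beta$.

\medskip\noindent\emph{Increases.}
Let $e$ be a dropped edge and $y\in P_e$, so that $\ell(u,y)\le m+1$. By Lemma~\ref{lem:private}, the distance to $y$ increases unless $y\in B_m(w)$ for some $w\in W$, or $e$ has color $0$ and $y\in K(u,1)$. By Lemma~\ref{lem:overlap}, the last exception removes at most $\lambda\beta\le0.001\beta$ agents per dropped edge. Each set $\near(w)$ removes at most $0.001\beta$ agents in all. By \eqref{eq:balls}, it remains to consider the cones of $W$.

Fix a color $\gamma$, and let $j_\gamma$ edges of this color be dropped. Consider the agents $w\in W$ of type $\varepsilon+\gamma$, in their $(\gamma+1)$-readings. The cone $K(w,\gamma)$ meets $P_e$ only in agents with $z'_m=w_0$. If $w_0$ is old, this cone therefore misses $P_e$, and by Lemma~\ref{lem:overlap} the two cones of $w$ remove at most $0.52\beta$ targets in all.

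Let $W_\gamma$ consist of the remaining $w$, those with $w_0$ new. For a letter $t$, let $a_t$ count the $w\in W_\gamma$ with $w_m=t$, and let $b_t$ count those with $w_0=t$. Take a dropped edge $e=\{u,v\}$ in the bundle of $t$, and suppose $a_t<p$. Choose $y\in P_e$ uniformly, and condition on its differences and on all its letters except $z'_1$.

At most $a_t$ of the cones $K(w,\gamma+1)$ can contain $y$. For each, \eqref{eq:cone} imposes an equation on $\varphi(z'_1)$, $\psi_{\gamma+1}(v_0,z'_1)$ and $\psi_{\gamma+1}(w_0,z'_1)$. Since $v_0$ is old and $w_0$ is new, each equation holds with probability at most $\lambda$. So all of them fail with probability at least $1-\lambda a_t$.

Now condition also on these values of $\varphi$ and $\psi_{\gamma+1}$, which involve at most $p$ first arguments and determine the checksum of $y$. At most $b_{z'_m}$ of the cones $K(w,\gamma)$ can contain $y$. In such a cone, $z'_1$ is written at step $m-1$, which has color $\gamma$. So membership prescribes a value $\psi_\gamma(\cdot,z'_1)$, and by Lemma~\ref{lem:psi} it still has probability at most $\lambda$.

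Finally, $z'_m$ is uniform on at least $q-m-2$ letters, and $\sum_t b_t=|W_\gamma|$. Hence the fraction of $P_e$ outside all cones of $W_\gamma$ is at least
\[
(1-\lambda a_t)^+\Bigl(1-\frac{\lambda|W_\gamma|}{q-m-2}\Bigr)^+ .
\]
This bound holds trivially when $a_t\ge p$.

Assume $j_\gamma>0$, and put $x=1.01|W_\gamma|/(2j_\gamma)$. Each bundle has at most $(p+1)/2$ dropped edges. So the first factors sum, over the dropped edges, to at least $j_\gamma(1-x)^+$. Also $2j_\gamma\le(p+1)q$, so the second factor is at least $(1-x)^+$. Since $((1-x)^+)^2\ge\frac34-x$, the number of targets outside the cones of $W_\gamma$ is at least
\[
0.999\beta\,j_\gamma\bigl(\tfrac34-x\bigr)\ \ge\ (0.749j_\gamma-0.505|W_\gamma|)\beta .
\]
The right side is a valid bound for $j_\gamma=0$ as well. Summing over both colors and subtracting the earlier exceptions leaves at least $(0.748j-0.521j')\beta$ agents whose distance increases.
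\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bounds on $n$ are in Fact~\ref{fact:count}. The first part follows from the construction and Lemma~\ref{lem:equal}.

In the UBBC game, any change of strategy has $j\ge1$ and $j'\le j$. By Lemma~\ref{lem:dev} it raises the cost by at least $(0.74j-0.54j')\beta>0$.

In the UC game, Fact~\ref{fact:count} gives $\alpha=0.7\theta\beta$ with $2/7\le\theta\le1$. The total increase in distances is nonnegative, so it is at least $\theta$ times the bound of Lemma~\ref{lem:dev}. The cost therefore rises by at least
\[
\bigl[\theta(0.74j-0.53j')-0.01j'+0.7\theta(j'-j)\bigr]\beta=\bigl[0.04\theta j+(0.17\theta-0.01)j'\bigr]\beta .
\]
This is positive unless $j=j'=0$. In that case the deviation only duplicates existing edges, at a price $\alpha$ each.

For the last part, \eqref{eq:balls} and Fact~\ref{fact:count} give $d_u(s)\ge Dn-\sum_{j\le m}|B_j(u)|\ge Dn-3\beta$. At most $D^2n/q$ agents have an old letter, so Lemma~\ref{lem:dist} gives $d_u(s)\le Dn+D^2n/q+m|\near(u)|$. Both error terms are $O(D^2n/k)$.
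\end{proof}

\section{Equality, Equilibrium, and Efficiency}
\label{sec:ee}

We can now place Theorem~\ref{thm:main} beside Proposition~\ref{prop:jd}. The \emph{cost ratio} of a profile is its social cost divided by the optimum.

\begin{theorem}
\label{thm:ee}
In the uniform UBBC game:
\begin{enumerate}
\item For each fixed odd $D\ge9$ and infinitely many $n$, some budget $k=\Theta(n^{1/D})$ admits an egalitarian strict equilibrium with cost ratio $D/2+o(1)$.
\item For infinitely many $n$, some budget $k=\Theta((\log n/\log\log n)^5)$ admits an egalitarian strict equilibrium with cost ratio $(1/10+o(1))\log n/\log\log n$.
\item Every profile with maximum degree at most $2k$, where $1\le k<(n-1)/2$, has cost ratio at least $\frac12\bigl(\log n/\log(2k)-3\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:jd}, the optimum is $(2-o(1))n^2$ when $k=o(n)$. So the profiles of Theorem~\ref{thm:main} have cost ratio $(1+o(1))D/2$ as $k\to\infty$. For the first part, fix $D$ and let $k$ grow.

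For the second, let $D$ grow, and let $k$ be the least multiple of $p$ with $k\ge CD^5$. Then $\log n=(5+o(1))D\log D$, so $D=(1/5+o(1))\log n/\log\log n$.

For the third, $|B_j(u)|\le2(2k)^j$. With $L=\lfloor\log n/\log(2k)\rfloor$, this gives
\[
d_u(s)\ge\sum_{j<L}\bigl(n-|B_j(u)|\bigr)\ge(L-2)n .
\]
The optimum is less than $2n^2$.
\end{proof}

The third part shows that, as $D\to\infty$, the equilibria of Theorem~\ref{thm:main} are asymptotically as cheap as any network of their degree. Their inefficiency is thus the price of having no hubs. Requiring stability and exact equality as well adds only a factor $1+o(1)$.

\section{Discussion and Conclusions}
\label{sec:con}

The $\sqrt n$ threshold of Johnson and D'Souza marks the point at which equality stops being compatible with efficiency. Equality itself persists much further. Down to polylogarithmic budgets, and for suitable $n$, selfish agents can sustain a network in which nobody is better placed than anybody else, and in which every deviation is strictly harmful.

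Our result has limits. The budget must be a multiple of a fixed prime, $n$ must have a particular form, and the constants are very large. We also do not reach constant budgets. A word needs $D$ distinct letters, so our method requires $k\ge D$, whatever the exponent $5$ can be improved to. It remains open here whether some fixed budget admits exactly egalitarian equilibria for infinitely many $n$.

A second question is whether equality has to be this expensive. The lower bound in Theorem~\ref{thm:ee} applies only to networks of small maximum degree. An egalitarian equilibrium could in principle contain hubs whose advantage at short range is exactly cancelled at long range. We do not know whether such equilibria can have a bounded cost ratio at polylogarithmic budgets.

\appendix
\section{Omitted Proofs}
\label{app}

We use Hoeffding's inequality \cite{Hoe}: a sum of $M$ independent variables in $[0,1]$ deviates from its mean by at least $x$ with probability at most $2e^{-2x^2/M}$.

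\begin{proof}[Proof of Lemma~\ref{lem:R}]
Choose one element of each pair $\{x,-x\}$ independently and uniformly. Each map in the statement is injective where defined. The number of elements of $\Phi$ that it sends into $R$ is a sum of at most $|\Phi|$ independent variables in $[0,1]$, one for each pair that meets the image. Its mean is at most $|\Phi|/2$. So it exceeds $0.505|\Phi|$ with probability $e^{-\Omega(p)}$. There are fewer than $p^4$ maps, and each sends at most one element to $0$. A union bound finishes the proof for large $p$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
Choose the values of $\varphi$, and the values of $\psi_0$ and $\psi_1$ on each pair of distinct letters, independently and uniformly, subject to antisymmetry. Fix $\gamma$, $S$ and $b$. The vectors in the statement are independent and uniform as $z$ ranges over $A\setminus(S\cup\{b\})$. They take at most $p^{p+2}$ values, and $p$ is a constant. So with probability $1-e^{-\Omega(q)}$, every value occurs within a factor $1\pm10^{-5}$ of its expected number of times. There are only $q^{O(1)}$ choices of $\gamma$, $S$ and $b$, so for large $q$ some outcome works for all of them. Adding or removing $5m+p+1$ letters changes each frequency by a factor $1+O(m/q)$, which is negligible once $C$ is large.
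\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perm}]
The first sentence is immediate from the list. The complement of an end interval is an end interval, so it suffices to examine the image of each proper prefix.

For $(0\ a)(1\ m)$, the prefixes of sizes $1$ and $2$ have images $\{a\}$ and $\{a,m\}$. For sizes $3$ to $m-2$, the image contains both $2$ and $m$, and is too small to be an end interval. For sizes $m-1$ and $m$, the complements of the images are $\{1,m-1\}$ and $\{1\}$. None of these sets is an end interval.

For the cycle, the first two images are $\{2\}$ and $\{0,2\}$, and all later ones contain both $0$ and $m$. So it maps no end interval onto an end interval, and neither does its inverse.

For $\pi$, the prefixes of sizes $4$ to $m-3$ map onto suffixes. The three shorter prefixes have images $\{m-1\}$, $\{m-3,m-1\}$ and $\{m-3,m-1,m\}$. The three longer ones have images with complements $\{0,2,3\}$, $\{0,2\}$ and $\{2\}$. None of these six sets is an end interval.
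\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:count}]
We have $pq=k+2p$ and $q\ge(C/p)D^5$. Hence $n=2k^D(1+O(D^2/q))$ and
\[
\frac n\beta=2pq\prod_{i=1}^m\frac{q-i}{q-m-i}=2k\bigl(1+O(D^2/q)\bigr),
\]
and the middle expression is at least $2k$. A union bound over pairs of positions gives $|\near(w)|\le D^4n/q^2$. So $D\,|\near(w)|=O(pD^5/q)\,\beta$. All the stated bounds follow when $C$ is large in terms of $p$.
\end{proof}

\end{document}
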